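# Identification of linear dynamic networks with fractionally delayed noise: exact error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance that reaches several nodes of a dynamic network makes the process noise rank-reduced. If its delays are whole numbers of samples, some modules can be estimated variance-free. We determine what happens when the delays differ by non-integer amounts. We consider stable networks of bounded order with strictly proper modules. The nodes form known groups, each driven by an independent Gaussian disturbance whose spectrum is bounded above and away from zero on the Nyquist band and vanishes outside it. No module is then variance-free. For almost all delays, however, a weighted least squares method estimates every module entering a group of $m\ge2$ nodes from $N$ samples with mean square error at most $e^{-\kappa N+o(N)}$, where $\kappa=2m\log\cot(\pi/4m)$. It needs no external excitation and no knowledge of the topology, delays or spectra. No estimator achieves a larger exponent uniformly, even with only one unknown coefficient. For the exceptional delays we also find the exact minimax exponent, provided that the model set contains an explicit family of perturbations. It depends only on $m$ and on one integer determined by the delays modulo one.

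## 1 Introduction

Identification in dynamic networks aims at recovering the transfer functions, or modules, that link a set of measured node signals (Van den Hof et al., 2013). The attainable accuracy depends on how the disturbances on different nodes are related. In the extreme case there are fewer noise sources than nodes, and the noise is rank-reduced.

Weerts, Van den Hof and Dankers (2018) developed prediction error identification for this case. They showed that the prediction errors obey an exact constraint, that maximum likelihood becomes constrained least squares, and that parameters fixed by the constraint are estimated variance-free. Everitt et al. (2015) observed variance-free estimation in single-input multi-output systems. Gevers et al. (2019) studied identifiability under singular noise spectra, and Cao et al. (2023) identify low rank processes through a deterministic relation between their components. In all these works the relation between the disturbances is rational.

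Weerts et al. motivate rank-reduced noise by a wind gust passing through a wind park, and mention a delay as a relation that lowers the rank. Travel times, however, are seldom multiples of the sampling interval. We therefore ask: *what remains of variance-free estimation when the delays are fractional?*

For Gaussian disturbances that fill the Nyquist band, and networks of bounded order, the answer has three parts.

- The spectrum is still singular, but the exact constraint disappears, and so does the innovation of a shared disturbance.
- For almost all delays, every module entering a group of nodes with a shared disturbance is estimated with exponentially small error. The optimal exponent depends only on the size of the group. For two nodes it is 15.3 dB per sample.
- For exceptional delays the worst-case exponent over sufficiently rich model sets drops in explicit steps. For a half-sample delay between two nodes it drops to zero.

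Related exponential rates are known in scalar problems. Rosenblatt (1957) found one for predicting a process with a spectral gap, and Babayan et al. (2020) extended his result. Slepian (1978) determined the smallest eigenvalue of the prolate matrix; see Barnett (2022) and Shah and Urschel (2026) for related Fourier matrices. Our largest exponent is Slepian's rate for equally spaced samples. We also use the alias decomposition of periodic nonuniform sampling (Yen, 1956) and the Chebyshev window (Dolph, 1946). To our knowledge, the error exponents for network identification, their dependence on the delays, and their attainability with unknown delays are new.

Section 2 defines the network and Section 3 the estimator. Section 4 bounds its error, Section 5 gives matching lower bounds, and Section 6 contains examples. The proofs are in the appendices.

## 2 Dynamic network definition

We consider $L\ge2$ node signals that satisfy
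$$w(t)=G^0(q)w(t)+R^0(q)r(t)+F^0(q)\xi(t),\qquad t\in\mathbb Z, \tag{1}$$
where $q^{-1}$ is the unit delay. All transfer functions are rational, proper and stable. The matrix $G^0$ is strictly proper with zero diagonal, and $F^0$ is diagonal. The inverses of $I-G^0$ and $F^0$ are proper and stable. The external signal $r$ is deterministic and bounded, and may be zero.

**Assumption 1.** The nodes are partitioned into known groups. Each group $\mathcal I$ has a real, zero-mean, stationary Gaussian process $x_{\mathcal I}$ on $\mathbb R$ with
$$\mathbb E\,x_{\mathcal I}(y)x_{\mathcal I}(y')=\frac1{2\pi}\int_{-\pi}^{\pi}\phi_{\mathcal I}(\omega)e^{i\omega(y-y')}d\omega,\qquad 0<\phi_-\le\phi_{\mathcal I}\le\phi_+<\infty .$$
These processes are independent, and
$$\xi_a(t)=x_{\mathcal I}(t-\tau_a^0),\qquad a\in\mathcal I.$$
The delays of distinct nodes in a group do not differ by an integer. □

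Each group contributes a block of rank one to the spectrum of $\xi$. A group with one node represents an ordinary private disturbance.

Multiply (1) by $(F^0)^{-1}$, and then by a stable scalar polynomial that clears all denominators. Filtering $\xi$ by this polynomial only changes the spectra $\phi_{\mathcal I}$, so Assumption 1 is preserved. We may therefore work with
$$A^0(q)w(t)=B^0(q)r(t)+\xi(t),\qquad G^0_{ab}=-A^0_{ab}/A^0_{aa}\quad(a\ne b), \tag{2}$$
where $A^0$ and $B^0$ are polynomial in $q^{-1}$. The signal $w$ is the steady-state solution of (2).

**Definition 1 (model set).** A model set $\Theta$ is a compact set of triples $\theta=(A,B,\tau)$. Here $A$ and $B$ are polynomial matrices of degree at most $n$, identified with their coefficients. For every $\theta\in\Theta$:

- $A(\infty)$ is diagonal;
- $\det A(z)$ and all $A_{aa}(z)$ are nonzero for $|z|\ge1$, including $z=\infty$;
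- $\tau_a-\tau_b\notin\mathbb Z$ for distinct nodes in the same group. □

We assume that $\theta_0=(A^0,B^0,\tau^0)\in\Theta$. The set $\Theta$ may encode a known topology, but it need not.

**Proposition 1.** Under Assumption 1, every finite collection of samples of $\xi$ has a positive definite covariance matrix. If node $a$ belongs to a group with at least two nodes, then $\xi_a(t)$ is predictable without error from the infinite past of $\xi$.

**Proof.** See Appendix A. □

Thus there is no finite constraint to impose, and no innovation from which to build a likelihood. The delays will enter the results through one integer.

**Definition 2 (mismatch number).** Let $\mathcal I$ be a group. A *translation* is a pair $(\mathcal J,s)$ of a group and a real number, excluding the pairs with $\mathcal J=\mathcal I$ and $s\in\mathbb Z$. It *matches* $a\in\mathcal I$ if
$$\tau_a^0+s\equiv\tau_b^0\pmod 1\quad\text{for some } b\in\mathcal J.$$
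The mismatch number $\mu$ of $\mathcal I$ is the smallest number of nodes of $\mathcal I$ that a translation leaves unmatched. □

If $\mathcal I$ has $m$ nodes, then $0\le\mu\le m-1$. Matching two nodes at once requires a nontrivial linear relation among the delays modulo one. Hence $\mu=m-1$ for Lebesgue-almost all $\tau^0$.

## 3 The identification setup

The data are $w(t)$ and $r(t)$ for $1-n\le t\le N$. They determine the residuals
$$\varepsilon(t,\theta)=A(q)w(t)-B(q)r(t),\qquad 1\le t\le N.$$
Let $\varepsilon_{\mathcal I}(\theta)$ collect the residuals of group $\mathcal I$. With $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$, define the positive definite matrix
$$S_{\mathcal I}(\tau)=\big[\operatorname{sinc}(t-\tau_a-t'+\tau_{a'})\big]_{(a,t),(a',t')}.$$
Our estimate $\hat\theta_N$ is any measurable minimizer over $\Theta$ of
$$V_N(\theta)=\sum_{\mathcal I}\varepsilon_{\mathcal I}^T(\theta)\,S_{\mathcal I}(\tau)^{-1}\,\varepsilon_{\mathcal I}(\theta). \tag{3}$$
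The estimated modules are $\hat G_{ab}=-\hat A_{ab}/\hat A_{aa}$.

Each term of (3) is the least energy of a function with band $[-\pi,\pi]$ that takes the values $\varepsilon_a(t,\theta)$ at the points $t-\tau_a$. The criterion thus penalizes residuals that cannot be explained by one band-limited signal per group. It does not use the spectra $\phi_{\mathcal I}$.

## 4 The error exponent

Fix a group $\mathcal I$ with $m$ nodes and mismatch number $\mu$. Define
$$g(\nu)=m\operatorname{arccosh}\frac{\sin(|\nu|/2m)}{\sin(\pi/2m)},\qquad \pi\le|\nu|\le m\pi .$$
Put $g(\nu)=0$ for $|\nu|\le\pi$, and $g(\nu)=\bar g:=g(m\pi)$ for $|\nu|\ge m\pi$. For $m\ge2$ and $\pi<\nu<m\pi$, the derivative
$$g'(\nu)=\frac{\cos(\nu/2m)}{2\sqrt{\sin^2(\nu/2m)-\sin^2(\pi/2m)}}$$
decreases to zero. So $g$ is strictly increasing on $[\pi,m\pi]$ and concave on $[\pi,\infty)$. Let
$$j=\min\{m,\ 2\lceil\mu/2\rceil+1\},\qquad \kappa=2g(j\pi),\qquad \kappa_{\max}=2\bar g=2m\log\cot\frac{\pi}{4m}. \tag{4}$$
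We have $\kappa=0$ exactly when $\mu=0$, and $\kappa=\kappa_{\max}$ for almost all delays. Below, $\|\cdot\|_\infty$ denotes the maximum modulus on the unit circle.

**Theorem 1.** Let Assumption 1 hold, let $\theta_0\in\Theta$, and suppose that $\mu\ge1$. For every $\eta>0$ and all sufficiently large $N$, the minimizer of (3) satisfies
$$\mathbb E\,\|\hat G_{ab}-G^0_{ab}\|_\infty^2\le e^{-(\kappa-\eta)N}\qquad\text{for all }a\in\mathcal I,\ b\ne a.$$
The bound is uniform over all $\theta_0\in\Theta$ with the given delays $\tau^0$, and over all spectra between $\phi_-$ and $\phi_+$.

**Proof.** See Appendix D. □

**Remark 1.** The theorem imposes no excitation or path condition. For almost all delays, a single disturbance acting on all nodes identifies all $L(L-1)$ modules with $r=0$. For models of unrestricted order, the number of parameterized entries per row cannot exceed the number of external signals and noise sources (Weerts et al., 2018, Proposition 2). The difference here is that a bounded-order model cannot reproduce a fractional delay.

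The proof rests on the aliases that a wrong model creates. Put
$$d(q)=\det A^0(q),\qquad P(q,\theta)=A(q)\operatorname{adj}A^0(q)=\sum_{p=0}^{Ln}P_p\,q^{-p}.$$
Then
$$d(q)\varepsilon(t,\theta)=P(q,\theta)\xi(t)+\text{a deterministic term}. \tag{5}$$
For a group $\mathcal J$, possibly equal to $\mathcal I$, and for $a\in\mathcal I$, define
$$W_a(\omega)=\sum_{b\in\mathcal J}\sum_{p}P_{p,ab}\,e^{i\omega(\tau_a-\tau_b^0-p)}. \tag{6}$$
A component $e^{i\omega y}$ of $x_{\mathcal J}$ contributes $W_a(\omega)e^{i\omega(t-\tau_a)}$ to row $a$ of (5).

Let $0<|\omega|<\pi$. The *aliases* of $\omega$ are the $m$ frequencies $\nu_l=\omega+2\pi l$ with $l\in\mathbb Z$ and $|\nu_l|<m\pi$. The numbers $\zeta_a=e^{-2\pi i\tau_a}$, $a\in\mathcal I$, are distinct. Hence there are unique coefficients $\beta_l(\omega,\theta)$, one for each alias, such that
$$W_a(\omega)=\sum_l\beta_l(\omega,\theta)\,\zeta_a^{\,l},\qquad a\in\mathcal I. \tag{7}$$
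The contribution above then equals $\sum_l\beta_le^{i\nu_l(t-\tau_a)}$. Only $\nu_0$ lies in the band. The next result quantifies how strongly the criterion suppresses the other aliases.

**Proposition 2.** Let $m\ge2$. Fix $\mathcal J$, a frequency $0<|\omega|<\pi$, and $\eta>0$. For large $N$, outside an event of probability at most $e^{-2\bar gN}$, every $\theta\in\Theta$ with $V_N(\theta)\le N^2$ satisfies
$$|\beta_l(\omega,\theta)|\le e^{-N(g(\nu_l)-\eta)}\qquad\text{for all aliases }\nu_l .$$

**Proof.** See Appendix C. □

The mismatch number determines how far outside the band a wrong model must place an alias. This is where the frequency $j\pi$ in (4) comes from.

## 5 Lower bounds on the error

We use two families of systems, indexed by a small $\delta\ge0$. Both have the delays and spectra of the true system. The first changes only the module $G_{ab}$:
$$A^\delta=A^0-\delta q^{-1}\mathbf e_a\mathbf e_b^T,\qquad B^\delta=B^0, \tag{8}$$
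where $\mathbf e_a$ is a unit vector.

For the second family, take a translation $(\mathcal J,s)$ that leaves exactly $\mu$ nodes unmatched. For each matched node $a$, write $\tau_a^0+s=\tau^0_{b(a)}+n_a$ with $b(a)\in\mathcal J$ and $n_a\in\mathbb Z$. Add an integer to $s$ so that $\min_an_a=1$. Let
$$\chi(y)=\prod_{a'\text{ unmatched}}\sin\pi(y+\tau^0_{a'}),$$
with one factor repeated if $\mu$ is odd. Let $D(q)$ have the entries $D_{a,b(a)}=\chi(-\tau^0_a)q^{-n_a}$ for matched $a$, and zeros elsewhere. The family is
$$A^\delta=(I-\delta D)A^0,\qquad B^\delta=(I-\delta D)B^0. \tag{9}$$
For small $\delta$, both families satisfy the three conditions in Definition 1.

**Theorem 2.** Let Assumption 1 hold. There is a constant $C$ such that, for large $N$, every estimator $\tilde G_{ab}$ obeys the following bounds. The estimator may know the family, the delays and the spectra. Each supremum is over an arbitrarily small fixed interval $[0,\delta_0]$.

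(a) If $m\ge2$, $a\in\mathcal I$ and $b\ne a$, then along (8),
$$\sup_\delta\mathbb E_\delta\|\tilde G_{ab}-G^\delta_{ab}\|_\infty^2\ge N^{-C}e^{-\kappa_{\max}N}.$$

(b) If $a$ is matched and $b=b(a)$, then along (9),
$$\sup_\delta\mathbb E_\delta\|\tilde G_{ab}-G^\delta_{ab}\|_\infty^2\ge N^{-C}e^{-\kappa N}.$$
If $\mu=0$, the right-hand side can be replaced by $1/(CN)$.

**Proof.** See Appendix E. □

Theorems 1 and 2 together determine the minimax exponent. For $\mu=0$, the upper bound needed below is just the boundedness of the modules on $\Theta$.

**Corollary 1.** Fix the delays, the spectra and $r$, and let
$$\mathcal R_N=\inf_{\tilde G}\ \sup_{\theta_0\in\Theta:\ \tau=\tau^0}\ \max_{a\in\mathcal I,\,b\ne a}\ \mathbb E\|\tilde G_{ab}-G_{ab}^0\|_\infty^2 .$$
Suppose that $\Theta$ contains a family (9) for all small $\delta$. Then
$$\lim_{N\to\infty}-\frac1N\log\mathcal R_N=2m\operatorname{arccosh}\frac{\sin(j\pi/2m)}{\sin(\pi/2m)} .$$
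If $j=m\ge2$, it suffices that $\Theta$ contains one family (8) with $a\in\mathcal I$. □

**Remark 2.** Family (9) may add links and raise the order. It is available when the topology is unrestricted and the order bound $n$ has enough slack. Family (8) respects any topology that contains the link from $b$ to $a$. For almost all delays, therefore, knowing the topology does not improve the exponent.

Exact rank reduction is an idealization. The next result shows that an independent noise floor simply caps the accuracy. The regularization plays the role of the finite penalty weight in the relaxed criterion of Weerts et al. (2018).

**Proposition 3.** Suppose that $j=m\ge2$. In (2), add to $\xi$ an independent white Gaussian noise with known covariance $\sigma_N^2I$, where $\sigma_N^2=e^{-\gamma N}$ and $\gamma>0$. Replace $S_{\mathcal I}$ in (3) by $S_{\mathcal I}+\sigma_N^2I$, for every group. Then Theorem 1 and Theorem 2(a) hold with the exponent $\min\{\kappa_{\max},\gamma\}$.

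**Proof.** See Appendix F. □

## 6 Examples

**Example 1.** Take three nodes. Node 1 has a private disturbance, and nodes 2 and 3 share one with relative delay $\tau\notin\mathbb Z$. This is the noise structure in the simulation example of Weerts et al. (2018), with a delay added.

If $2\tau\notin\mathbb Z$, the pair has $\mu=1$. Every module entering node 2 or 3 is then estimated with mean square error at most
$$(1+\sqrt2)^{-4N+o(N)}\approx34^{-N}.$$
If $\tau=1/2$, translation by $1/2$ exchanges the two nodes, so $\mu=0$. Along (9) the error is then at least of order $1/N$.

**Example 2.** Consider one row of $m\ge3$ equally spaced turbines, forming a single group with $\tau_a^0=a\tau$. If $\tau$ is irrational, translation by $\tau$ matches all nodes but the last, and $\mu=1$. Hence
$$\kappa=2m\operatorname{arccosh}\big(1+2\cos(\pi/m)\big).$$
For $m\ge4$ this is strictly smaller than the exponent for generic spacing. Now add a second row with the same length and spacing, driven by an independent gust. Each row matches the other, so $\mu=0$ and the worst-case exponent is zero.

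The following values of $\kappa$ are computed from (4).

| $m$ | $\mu=0$ | $\mu=1$ | $\mu=2$ | $\mu=3$ | $\mu=4$ | $\mu=5$ |
|---|---|---|---|---|---|---|
| 2 | 0 | 3.53 | | | | |
| 3 | 0 | 7.90 | 7.90 | | | |
| 4 | 0 | 12.23 | 12.23 | 12.92 | | |
| 6 | 0 | 19.95 | 19.95 | 23.90 | 23.90 | 24.33 |

## 7 Conclusions

For bounded-order networks under Assumption 1, fractional delays replace variance-free estimation by exponential convergence whenever the mismatch number is positive. One weighted least squares criterion attains the exponent (4) without knowing the delays. That exponent is minimax for the model sets in Corollary 1.

The results are asymptotic and concern the global minimizer of (3), whose computation we have not addressed. For exceptional delays and a prescribed sparse topology, we only locate the exponent between $\kappa$ and $\kappa_{\max}$. For $\mu=0$ we give no matching polynomial upper bound.

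## Appendix A. Proof of Proposition 1

Exponentials with distinct frequencies are linearly independent on $[-\pi,\pi]$. This proves the first claim.

For the second, let $U$ belong to the closed span of $x_{\mathcal I}$ and be orthogonal to all $\xi_b(t')$ with $b\in\mathcal I$ and $t'<t$. The function $y\mapsto\mathbb E\,Ux_{\mathcal I}(y)$ is entire of exponential type at most $\pi$, and bounded on $\mathbb R$. Its zeros have density at least $m\ge2$ on the negative half-axis. By the Cartwright–Levinson theorem, a nonzero function of this kind has zero density at most one on each half-axis (Levin, 1996). Hence $U=0$. □

## Appendix B. Exponential sums

From now on, $C$ denotes a positive constant that may change between occurrences. It does not depend on $N$, $M$, $\theta$, or on $\theta_0\in\Theta$ with the given delays.

Fix a group $\mathcal I$ with $m\ge2$ and delays $\tau$ from $\Theta$. By compactness, the points $t-\tau_a$ are uniformly separated. Square Vandermonde matrices $[\zeta_a^l]$ with consecutive exponents $l$ therefore have uniformly bounded inverses.

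For coefficients $c_k$ attached to real points $y_k$, write
$$\hat c(\omega)=\sum_kc_ke^{i\omega y_k},\qquad \|c\|_\nu=\max_{|\omega|\le\nu}|\hat c(\omega)|,$$
and let $|c|$ be the Euclidean norm. A *window of length $M$* consists of the points $t-\tau_a$ with $a\in\mathcal I$ and $M$ consecutive integers $t$. Its sinc matrix $S$ satisfies $c^*Sc=\frac1{2\pi}\int_{-\pi}^\pi|\hat c|^2$.

**Lemma 1.** Suppose that $|y_k|\le2N$ and $\sum_k|c_k|\le e^{\alpha N}\|c\|_\pi$. Then $|\hat c|\ge\|c\|_\pi/2$ on a subinterval of $[-\pi,\pi]$ of length $1/(CN^2)$, where $C$ depends only on $\alpha$.

**Proof.** On $[-\pi,\pi]$, the Taylor polynomial of $\hat c$ of degree $J-1$ has error at most $e^{\alpha N}\|c\|_\pi(2\pi N)^J/J!$. This is at most $\|c\|_\pi/10$ for $J=\lceil CN\rceil$. By Markov's inequality, the derivative of that polynomial is bounded by $J^2\|c\|_\pi$. Take an interval adjacent to a point where $|\hat c|$ is maximal. □

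The next lemma moves the sampling points while preserving all the norms $\|\cdot\|_\nu$ up to polynomial factors. It uses the classical device of multiplying by a ratio of node polynomials.

**Lemma 2.** Let $y_1<\dots<y_K$ and $y'_1<\dots<y'_K$ have gaps at least $\Delta$, with $|y_k-y'_k|\le Y$ and $K\ge2$. There is a linear bijection $c\mapsto c'$ between coefficients on the two sets such that, for every $\nu>0$,
$$\|c'\|_\nu\le(1+\nu K^C)\|c\|_\nu,\qquad \|c\|_\nu\le(1+\nu K^C)\|c'\|_\nu .$$
The constant depends only on $\Delta$ and $Y$.

**Proof.** Translating one set does not change its norms, so we may assume that the sets are disjoint. Write
$$\rho(y)=\prod_k\frac{y-y_k}{y-y'_k}=1+\sum_k\frac{\rho_k}{y-y'_k}.$$
The residues satisfy
$$|\rho_k|\le Y\prod_{l\ne k}\Big(1+\frac{Y}{\Delta|l-k|}\Big)\le Y(eK)^{2Y/\Delta}.$$
Define $c'$ by
$$\sum_k\frac{c'_k}{y-y'_k}=\rho(y)\sum_l\frac{c_l}{y-y_l}.$$
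Then $c'_k=\rho_k\sum_lc_l/(y'_k-y_l)$. Since $\rho(y_l)=0$, we also have $\sum_k\rho_k/(y'_k-y_l)=1$ for every $l$. Hence
$$\hat c'(\omega)-\hat c(\omega)=\sum_{k,l}\rho_kc_l\frac{e^{i\omega y'_k}-e^{i\omega y_l}}{y'_k-y_l}=i\sum_k\rho_k\int_0^\omega e^{i(\omega-\omega')y'_k}\,\hat c(\omega')\,d\omega'.$$
This gives the first inequality. The inverse map is the same construction with $1/\rho$, which gives the second. □

**Lemma 3.** On a window of sufficiently large length $M$, the following hold.

(a) For every $c$ and every $\nu\ge\pi$,
$$\|c\|_\nu\le M^Ce^{Mg(\nu)}\|c\|_\pi,\qquad |c|\le M^Ce^{M\bar g}\|c\|_\pi,\qquad \|c\|_\pi^2\le M^C\,c^*Sc .$$

(b) There is a vector $c^\circ$ with $M^{-C}\le e^{-Mg(\nu)}\|c^\circ\|_\nu\le M^C$ for all $\nu\in[\pi,m\pi]$.

**Proof.** The $K=mM$ points of the window, in increasing order, are within bounded distance of an arithmetic progression with step $1/m$. By Lemma 2, it suffices to prove (b), and the first inequality of (a) for $\nu\le m\pi$, on the progression $y_k=(2k-K-1)/(2m)$.

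Put $x=\sin(\omega/2m)$ and $x_0=\sin(\pi/2m)$. On this progression,
$$\hat c(\omega)=p_0(x)+\cos(\omega/2m)\,p_1(x),$$
where $p_0$ and $p_1$ are polynomials of degree less than $K$ and of opposite parity. Separating even and odd parts bounds both by $C\|c\|_\pi$ on $[-x_0,x_0]$.

For $|x|\ge x_0$, Chebyshev's extremal inequality bounds them by $CT_{K-1}(|x|/x_0)\|c\|_\pi$, where $T_{K-1}$ is the Chebyshev polynomial. For $\pi\le\nu\le m\pi$, the value $T_{K-1}(\sin(\nu/2m)/x_0)$ is within a constant factor of $e^{Mg(\nu)}$. This proves the first inequality for $\nu\le m\pi$. The choice $\hat c^\circ(\omega)=T_{K-1}(x/x_0)$ has the required frequencies and proves (b).

Return to the original window. For $0<|\omega|<\pi$,
$$\hat c(\omega+2\pi l)=\sum_a\zeta_a^l\sum_tc_{a,t}e^{i\omega(t-\tau_a)}.$$
Invert this system over the $m$ aliases and apply Parseval's identity. We obtain $|c|\le C\|c\|_{m\pi}$, which gives the second inequality. Since $\|c\|_\nu\le\sqrt K|c|$, the first inequality extends to all $\nu>m\pi$. Lemma 1, applied after translating the window to start at $t=1$, gives the third. □

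**Lemma 4.** Fix $0<|\omega|<\pi$ and $0<\eta<\bar g$, and put $\eta'=\eta/(8\bar g)$. Suppose that $|\beta_l|\le C$ and
$$\max_l|\beta_l|e^{Ng(\nu_l)}\ge e^{\eta N}.$$
For large $N$, there is a real vector $c$ on a window $1\le t\le M$, with $N/2\le M\le(1-\eta')N$, such that
$$\|c\|_\pi\le1,\qquad \Big|\sum_l\beta_l\,\hat c(\nu_l)\Big|\ge e^{\eta N/2}.$$

**Proof.** For each nonzero $\beta_l$, consider the affine function
$$h_l(\alpha)=N^{-1}\log|\beta_l|+\alpha g(\nu_l).$$
The slopes are distinct, because $\omega\notin\pi\mathbb Z$. We can therefore choose $\alpha\in[1-2\eta',1-\eta']$ at which the values $h_l(\alpha)$ differ pairwise by at least $\eta_1$. Here $\eta_1>0$ depends only on $\omega$, $\eta$ and $m$: each pair of functions excludes only an interval of length $O(\eta_1)$.

Let $l_*$ give the largest value, and put $\nu_*=\nu_{l_*}$. This value is at least $3\eta/4$. As $\beta_0$ is bounded, $|\nu_*|>\pi$ for large $N$.

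Take $M=\lfloor\alpha N\rfloor$ and $c^\circ$ from Lemma 3(b). Let $\nu'$ be a point at which $\|c^\circ\|_{|\nu_*|}$ is attained. After conjugating $c^\circ$ if necessary, $\nu'$ has the sign of $\nu_*$. Lemma 3(b) gives $g(\nu')\ge g(\nu_*)-o(1)$, and so $\nu'-\nu_*=o(1)$, uniformly.

Define $c$ by $\hat c(\cdot)=\hat c^\circ(\cdot+\nu'-\nu_*)$. By Lemma 3 and the continuity of $g$,
$$\|c\|_\pi\le e^{o(N)},\qquad |\hat c(\nu_l)|\le e^{Mg(\nu_l)+o(N)},\qquad |\hat c(\nu_*)|\ge e^{Mg(\nu_*)-o(N)}.$$
The term $l_*$ thus dominates the sum, whose modulus is at least $e^{3\eta N/4-o(N)}$.

Either the real or the imaginary part of $c$ retains half of this modulus, and neither has a larger norm $\|\cdot\|_\pi$. Normalizing that part completes the proof. □

## Appendix C. Proof of Proposition 2

We may take $\eta<\bar g$. Let $\Theta_N$ be the deterministic set of parameters that violate the conclusion. Choose a net in $\Theta_N$ of radius $e^{-(2\bar g+3)N}$, with at most $e^{C_1N}$ points.

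Fix a net point $\theta'$, and apply Lemma 4 to its delays and its coefficients $\beta_l(\omega,\theta')$. With the resulting vector $c$, define
$$Z_k(\theta)=\sum_{a\in\mathcal I}\sum_{t=1}^Mc_{a,t}\,[d(q)\varepsilon_a](t+Ln+k,\theta),\qquad 1\le k\le k_0 .$$
The constant $k_0$ is chosen below. For large $N$, we have $Z_k(\theta)=c_k^T\varepsilon_{\mathcal I}(\theta)$ for a vector $c_k$ supported in $1\le t\le N$. For the delays of $\theta'$, its transform has modulus $|d(e^{i\omega'})\hat c(\omega')|$ at frequency $\omega'$. Hence
$$c_k^TS_{\mathcal I}(\tau')c_k\le C,\qquad |c_k|\le e^{(\bar g+1)N}, \tag{10}$$
where the second bound uses Lemma 3(a).

*A small criterion makes all $Z_k$ small.* Except with probability $CNe^{-N^2/C}$, all observed node values have modulus at most $N$. Assume that this is so. Let $\theta$ lie within the net radius of $\theta'$, with $V_N(\theta)\le N^2$.

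Since $\|S_{\mathcal I}(\tau)-S_{\mathcal I}(\tau')\|\le CN|\theta-\theta'|$, (10) gives $c_k^TS_{\mathcal I}(\tau)c_k\le C$. The Cauchy–Schwarz inequality then gives $|Z_k(\theta)|\le CN$. Also $|Z_k(\theta)-Z_k(\theta')|\le1$. Therefore
$$\max_{k\le k_0}|Z_k(\theta')|\le CN. \tag{11}$$

*The event (11) is unlikely.* The variables $Z_k(\theta')$ are jointly Gaussian. By (5), the contribution of $x_{\mathcal J}$ to $Z_k(\theta')$ has frequency response $e^{i\omega'(Ln+k)}\Psi(\omega')$, where
$$\Psi(\omega')=\sum_{a,t}c_{a,t}\,e^{i\omega'(t-\tau'_a)}\,W_a(\omega').$$
By (7), $\Psi(\omega)=\sum_l\beta_l\hat c(\nu_l)$, so $|\Psi(\omega)|\ge e^{\eta N/2}$.

The function $\Psi$ is an exponential sum with frequencies in $[-2N,2N]$. The moduli of its coefficients sum to at most $e^{(\bar g+1)N}$. Lemma 1 gives an interval $\Omega\subset[-\pi,\pi]$ of length $1/(CN^2)$ on which $|\Psi|\ge e^{\eta N/2}/2$.

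The sources are independent. The conditional variance of $Z_k$ given $Z_1,\dots,Z_{k-1}$ is therefore at least
$$\frac{\phi_-}{2\pi}\,\inf_{Q}\int_\Omega|\Psi(\omega')|^2\,|Q(e^{i\omega'})|^2d\omega',$$
where $Q$ ranges over monic polynomials of degree $k-1$. On at least half of $\Omega$, the point $e^{i\omega'}$ is at distance at least $|\Omega|/(8k_0)$ from every zero of $Q$. So each conditional variance is at least $N^{-C_2}e^{\eta N}$, where $C_2$ depends on $k_0$.

Bounding the conditional Gaussian densities shows that (11) has probability at most
$$\big(CN^{1+C_2/2}e^{-\eta N/2}\big)^{k_0},$$
whatever the means are. Choose $k_0$ with $k_0\eta/2>C_1+2\bar g+1$. A union bound over the net finishes the proof. □

## Appendix D. Proof of Theorem 1

The covariance of $\varepsilon_{\mathcal J}(\theta_0)$ is at most $\phi_+S_{\mathcal J}(\tau^0)$ for every group $\mathcal J$. Hence $V_N(\theta_0)$ is at most $\phi_+$ times a chi-square variable with $LN$ degrees of freedom. It follows that $V_N(\hat\theta_N)\le N^2$, except with probability $e^{-N^2/C}$.

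We apply Proposition 2 at finitely many frequencies, chosen independently of $N$. The total exceptional probability is at most $Ce^{-2\bar gN}$. We work outside this event and write $\theta=\hat\theta_N$.

**Step 1: locating the delays.** Take $\mathcal J=\mathcal I$. Consider a parameter for which $\beta_l(\omega,\theta)=0$ for all $l\ne0$ and all $0<\omega<\pi$. By (7), the exponential sums $W_a$, $a\in\mathcal I$, are then identical. Their frequencies modulo one form a set
$$\Sigma=\{\tau_a-\tau_b^0\bmod1:\ b\in\mathcal I,\ P_{ab}\not\equiv0\}$$
that does not depend on $a$. It contains $\tau_a-\tau_a^0$ for every $a$, because $P(\infty)$ is diagonal and nonsingular.

For each $s\in\Sigma$, the $m$ distinct points $\tau_a-s$ exhaust the true delays of $\mathcal I$ modulo one. Two different elements of $\Sigma$ would thus give a translation that matches every node, contrary to $\mu\ge1$. So $\tau_a-\tau_a^0$ is the same modulo one for all $a\in\mathcal I$.

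Let $\Delta>0$ be the smallest nonzero distance between numbers of the form $\tau_a^0-\tau_b^0-p$, with $a\in\mathcal I$, $b$ any node and $p\in\mathbb Z$. Consider the condition
$$\operatorname{dist}\big((\tau_a-\tau_a^0)-(\tau_{a'}-\tau_{a'}^0),\ \mathbb Z\big)<\Delta/2\qquad(a,a'\in\mathcal I). \tag{12}$$
The pairs $(\theta,\theta_0)$ that violate (12) form a compact set. At each such pair, some $\beta_l(\omega,\theta)$ with $l\ne0$ is nonzero. By continuity, the maximum modulus of finitely many of these coefficients is bounded away from zero on that set. Proposition 2 makes all of them tend to zero. Hence the estimate satisfies (12) for large $N$.

**Step 2: the off-diagonal entries of $P$.** Fix a small $\eta>0$, and put
$$\delta_N=e^{-N(g(j\pi)-2\eta)}.$$
Fix $a\in\mathcal I$ and $b\ne a$, and let $\mathcal J$ be the group of $b$. We show that every coefficient of $P_{ab}$ is $O(\delta_N)$.

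Choose $0<\kappa_0<1$ with $g(j\pi-\kappa_0)\ge g(j\pi)-\eta$. Let $\Omega_+=(\pi-\kappa_0,\pi)$ if $j$ is odd, and $\Omega_+=(-\kappa_0,0)$ if $j$ is even. Put
$$\Omega_-=-\Omega_+,\qquad \mathcal K_+=\{l\in\mathbb Z:-j/2<l\le j/2-1\},\qquad \mathcal K_-=-\mathcal K_+ .$$
For $\omega\in\Omega_\pm$ and $l\notin\mathcal K_\pm$, we have $|\nu_l|\ge j\pi-\kappa_0$. At each fixed such frequency, Proposition 2 gives
$$|\beta_l(\omega,\theta)|\le\delta_N\qquad(l\notin\mathcal K_\pm). \tag{13}$$

The set $\mathcal K=\mathcal K_+\cap\mathcal K_-$ consists of $j-2$ consecutive integers if $j$ is odd, and of $j-1$ if $j$ is even. By (4), $|\mathcal K|\le\mu$ in both cases. The union $\mathcal K_+\cup\mathcal K_-$ consists of at most $m$ consecutive integers.

The translation $(\mathcal J,\tau_b^0-\tau_a^0)$ matches $a$ and leaves at least $\mu$ nodes unmatched. Choose a set $\mathcal U$ of $|\mathcal K|$ unmatched nodes. Solving a Vandermonde system gives a bounded vector $u$, supported on $\{a\}\cup\mathcal U$, with
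$$u_a=1,\qquad \sum_{a'}u_{a'}\zeta_{a'}^l=0\quad(l\in\mathcal K).$$

We can split $u=u^++u^-$ into bounded vectors such that $\sum_{a'}u^\pm_{a'}\zeta_{a'}^l=0$ for $l\in\mathcal K_\pm$. If $j$ is even, take $u^-=0$. If $j$ is odd, choose $u^-$ so that its sums vanish on $\mathcal K_-$ and equal that of $u$ at the single index in $\mathcal K_+\setminus\mathcal K_-$. This is again a Vandermonde system with at most $m$ equations. Put
$$f_\pm=\sum_{a'}u^\pm_{a'}W_{a'},\qquad f=f_++f_- .$$
By (7) and (13), $f_\pm=O(\delta_N)$ at fixed points of $\Omega_\pm$.

These exponential sums have at most $J$ terms, with frequencies in $[-Y,Y]$, where $J$ and $Y$ depend only on $\Theta$. Choose $0<h\le\pi/(2Y)$ so small that each of $\Omega_\pm$ contains $J$ consecutive points of $h\mathbb Z$.

The sequence $f_-(hk)$ obeys a linear recurrence of order at most $J$ whose characteristic roots have modulus one. Its bound therefore propagates in either direction, at the cost of a factor at most $2^J$ per step. Hence $f=O(\delta_N)$ at the $J$ grid points in $\Omega_+$.

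By (6), $f$ contains the term $P_{p,ab}e^{i\omega\lambda}$ with $\lambda=\tau_a-\tau_b^0-p$. Every other term has a frequency $\lambda'$ with $|\lambda-\lambda'|\ge\Delta/2$. For the terms of $W_a$, this follows from the definition of $\Delta$. For $a'\in\mathcal U$, it follows from (12), because
$$\tau_{a'}^0-\tau_{b'}^0\not\equiv\tau_a^0-\tau_b^0\pmod1\qquad\text{for all }b'\in\mathcal J .$$

Let $\mathsf T$ denote the shift by one grid step. Apply $\prod_{\lambda'}(\mathsf T-e^{ih\lambda'})$ to the samples of $f$, with one factor for each other term. This removes those terms and multiplies the chosen one by a factor of modulus at least $1/C$. We conclude that $P_{p,ab}=O(\delta_N)$.

**Step 3: the modules.** We have $dA=PA^0$. By Step 2, for $a\in\mathcal I$ and every node $b$,
$$dA_{ab}=P_{aa}A^0_{ab}+O(\delta_N)$$
on the unit circle. Combining this with the case $b=a$ gives
$$d\,(A_{ab}A^0_{aa}-A_{aa}A^0_{ab})=O(\delta_N).$$
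The polynomials $d$, $A_{aa}$ and $A^0_{aa}$ are bounded away from zero on the circle. Hence $\|\hat G_{ab}-G^0_{ab}\|_\infty\le C\delta_N$.

On the exceptional event the error is bounded, since $\Theta$ is compact. The mean square error is thus at most $C\delta_N^2+Ce^{-2\bar gN}$. As $\eta$ is arbitrary, the theorem follows. □

## Appendix E. Proof of Theorem 2

For either family, write the system as $A^0w=B^0r+\xi^\delta$, and set
$$X=d^{-1}\xi,\qquad X^\delta=d^{-1}\xi^\delta .$$
The process $X$ again satisfies Assumption 1, with sources $\tilde x_{\mathcal J}=d^{-1}x_{\mathcal J}$. We have
$$w=(A^0)^{-1}B^0r+\operatorname{adj}(A^0)X^\delta .$$
So the data are a fixed affine function of $X^\delta$ on a window of length $M=N+Ln$.

Suppose that, for some $\varrho\le1/2$ and every real vector $c$ on this window,
$$\mathbb E\big(c^T(X^\delta-X)\big)^2\le\varrho^2\operatorname{Var}(c^TX). \tag{14}$$
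Whiten $X$. The covariance of $X^\delta$ then has eigenvalues in $[(1-\varrho)^2,(1+\varrho)^2]$, and its mean has norm at most $\varrho$. The Kullback–Leibler divergence between the two Gaussian laws is therefore at most $CN\varrho^2$.

If $\varrho\le1/(C\sqrt N)$, this divergence is at most $1/2$. Le Cam's two-point inequality (Tsybakov, 2009) then bounds the larger of the two risks from below by
$$\|G^\delta_{ab}-G^0_{ab}\|_\infty^2/16. \tag{15}$$

In both families, $X^\delta-X$ is supported on $\mathcal I$. By independence of the groups,
$$\operatorname{Var}(c^TX)\ge c_{\mathcal I}^TSc_{\mathcal I}/C. \tag{16}$$

**Part (a).** Here $X^\delta-X=\delta\,\mathbf e_a\,d^{-1}q^{-1}w_b$. The samples of $d^{-1}w_b$ have bounded second moments, uniformly for small $\delta$. The left-hand side of (14) is thus at most $CN\delta^2|c_{\mathcal I}|^2$.

By Lemma 3(a) and (16), we can take $\varrho=\delta N^Ce^{\bar gN}$. Choose $\delta=N^{-C'}e^{-\bar gN}$ with $C'$ large. Since $G^\delta_{ab}-G^0_{ab}=\delta q^{-1}/A^0_{aa}$, the claim follows from (15).

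**Part (b).** Here
$$X^\delta-X=\sum_{k\ge1}\delta^kD^kX .$$
The function $\chi$ has period one and is a trigonometric polynomial of degree $\lceil\mu/2\rceil$. The moduli of its Fourier coefficients sum to at most one. For every $a\in\mathcal I$, matched or not,
$$(DX)_a(t)=\chi(y)\,\tilde x_{\mathcal J}(y-s),\qquad y=t-\tau_a^0 .$$
If $\mathcal J\ne\mathcal I$, then $D^2=0$. If $\mathcal J=\mathcal I$, iteration gives
$$(D^kX)_a(t)=\chi(y)\chi(y-s)\cdots\chi(y-(k-1)s)\,\tilde x_{\mathcal I}(y-ks).$$
The product of the factors $\chi$ has degree at most $k\lceil\mu/2\rceil$, and the moduli of its Fourier coefficients again sum to at most one.

Suppose that $\mu\ge1$. In both cases, the standard deviation of $c^TD^kX$ is at most $C\|c_{\mathcal I}\|_{\pi+2\pi k\lceil\mu/2\rceil}$. By concavity of $g$ and $g(\pi)=0$,
$$g(\pi+2\pi k\lceil\mu/2\rceil)\le k\,g(\pi+2\pi\lceil\mu/2\rceil)=k\kappa/2 .$$
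Lemma 3(a) and (16) now give (14) with
$$\varrho=M^C\sum_{k\ge1}\big(\delta e^{M\kappa/2}\big)^k.$$
So $\delta=N^{-C'}e^{-\kappa N/2}$ is admissible for large $C'$.

If $\mu=0$, then $\chi=1$, and the variance of $c^TD^kX$ is at most $Cc_{\mathcal I}^TSc_{\mathcal I}$. Hence $\varrho=C\delta$, and $\delta=1/(C'\sqrt N)$ is admissible.

Finally, for matched $a$ we have $b=b(a)\ne a$, and
$$G^\delta_{ab}-G^0_{ab}=\delta\,\chi(-\tau_a^0)\,q^{-n_a}\,\frac{A^0_{aa}A^0_{bb}-A^0_{ab}A^0_{ba}}{A^0_{aa}A^\delta_{aa}} .$$
Here $\chi(-\tau_a^0)\ne0$, and the numerator of the fraction is nonzero at infinity. The norm of this difference is therefore at least $\delta/C$, and (15) completes the proof. □

## Appendix F. Proof of Proposition 3

Put $\alpha=\min\{1,\gamma/(2\bar g)\}$. We first show that Proposition 2 holds with $\alpha g$ in place of $g$.

In Appendix C, apply Lemma 4 with $\lfloor\alpha N\rfloor$ in place of $N$ and $\eta/2$ in place of $\eta$. The resulting sum still grows exponentially in $N$. By Lemma 3(a), $\sigma_N|c|\le N^C$. With the regularized weight, the Cauchy–Schwarz inequality therefore gives (11) with $N^C$ on the right-hand side. The additional independent noise can only increase the conditional variances. The union bound applies as before, with a larger $k_0$.

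The covariance of the true residuals of each group is at most $C(S+\sigma_N^2I)$, so the chi-square bound also remains valid. Appendix D now yields the exponent $2\alpha\bar g=\min\{\kappa_{\max},\gamma\}$.

For the lower bound, we have $\operatorname{Var}(c^TX)\ge\sigma_N^2|c|^2/C$ in addition to (16). The proof of Theorem 2(a) then permits $\delta=N^{-C}\max\{e^{-\bar gN},\sigma_N\}$. □
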